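\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsfonts,amsmath}

\begin{document}

\title{Inter-relations between the real, complex and quaternion Ginibre ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
From the spectrum of a real Ginibre matrix of size $2N+1$, keep every second real eigenvalue and one
member of each complex conjugate pair. We show that the law of these $N$ points is obtained from that
of the quaternion Ginibre ensemble of size $N$ by a one-body differential operator. The same
decimation, applied to two independent real spectra of sizes $N$ and $N+1$ superimposed, leads to the
complex Ginibre ensemble. Both identities are exact for every $N$, and hold also for the elliptic
ensembles. As a consequence, the retained real eigenvalues of the superposition form a determinantal
process. Moreover, moving the retained points upwards independently reproduces in law the absolute
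imaginary parts of the complex and quaternion ensembles. Analogues are given for truncated orthogonal
matrices and for the real zeros of the Gaussian power series.
\end{abstract}

\maketitle

The three symmetry classes of Dyson \cite{Dy62c} have spectra which can be built from one another.
For the circular ensembles, Dyson conjectured \cite{Dy62} and Gunson proved \cite{Gu62} that alternate
levels of two superimposed orthogonal spectra form a unitary spectrum. Mehta and Dyson \cite{MD63}
found that alternate levels of a single orthogonal spectrum form a symplectic one. For the Gaussian
ensembles the exact statements are due to Forrester and Rains \cite{FR01},
\begin{equation}\label{FR}
{\rm even}({\rm GOE}_N\cup{\rm GOE}_{N+1})={\rm GUE}_N,\qquad
{\rm even}({\rm GOE}_{2N+1})={\rm GSE}_N .
\end{equation}
Here the levels are labelled in increasing order, and ``even'' keeps those with an even label.

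Ginibre's ensembles \cite{Gi65} are the non-Hermitian counterparts of these three. It costs nothing to
treat their elliptic deformations at the same time. Let $G$ be a square matrix of independent centred
isotropic Gaussians which are real, complex or real quaternion, with $\langle|G_{jk}|^2\rangle=1,1,2$
respectively, and put
\[
X=\tfrac12(G+G^\dagger)+\tfrac{\sqrt c}{2}(G-G^\dagger),\qquad 0<c\le1 .
\]
Thus $c=1$ gives Ginibre's matrices and $c\to0$ gives Dyson's. Write $z=x+iy$, let $\mathbb H$ be the
half plane $y>0$, and set $\Delta(z_1,\dots,z_n):=\prod_{j<l}(z_l-z_j)$. For size $N$, the
probability density function (PDF) of the eigenvalues in the complex case, and that of the eigenvalues
in $\mathbb H$ in the quaternion case, are proportional to \cite{Gi65,BF25}
\begin{equation}\label{pdf24}
|\Delta(z_1,\dots,z_N)|^2\prod_{j=1}^N e^{-x_j^2-y_j^2/c}
\qquad{\rm and}\qquad
|\Delta(z_1,\bar z_1,\dots,z_N,\bar z_N)|\prod_{j=1}^N y_j\,e^{-x_j^2-y_j^2/c}.
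\end{equation}
We label these by $\beta=2$ and $\beta=4$. Their averages are denoted $\langle\cdot\rangle_\beta$ and
their $k$-point correlations $\rho_{\beta,k}$.

A real matrix of size $n$ has a random number of real eigenvalues $\lambda_1<\dots<\lambda_k$,
together with $m=(n-k)/2$ eigenvalues $z_j\in\mathbb H$ and their conjugates. The joint PDF is
\cite{LS91,Ed97,FN08}
\begin{equation}\label{pdf1}
C_n\frac{2^m}{m!}\,\big|\Delta(\lambda_1,\dots,\lambda_k,z_1,\bar z_1,\dots,z_m,\bar z_m)\big|
\prod_{r=1}^k e^{-\lambda_r^2/2}\prod_{j=1}^m e^{y_j^2-x_j^2}\,w(y_j),
\end{equation}
where $C_n$ does not depend on $k$, and
\[
w(y):={\rm erfc}(\alpha|y|),\qquad \alpha:=\sqrt{1+1/c}.
\]
Starting from Sinclair's generating functional \cite{Si07}, Forrester and Nagao \cite{FN07} obtained
the correlations at $c=1$ as explicit Pfaffians; see also \cite{So07,BS09}, and \cite{FN08} for
general $c$. Their solution rests on the skew orthogonal polynomials $x^{2j}$ and
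$x^{2j+1}-2jx^{2j-1}$.

Several formal links between the three ensembles have since been noticed. The scalar kernel for the
real eigenvalues is a multiple of the kernel of the complex ensemble plus a rank one term
\cite{FN08,BF25}, and there is a related decomposition for asymmetric Wishart matrices \cite{BN25}.
The real and quaternion ensembles can be treated by parallel Pfaffian methods \cite{KS09}. Certain gap
probabilities for the real eigenvalues can be expressed through scalar determinants
\cite{Fo15,RS14,PTZ17}. To our knowledge, however, no counterpart of (\ref{FR}) has been proposed. At
first sight none is to be expected, since points in the plane have no natural order, and (\ref{pdf1})
charges the real axis while (\ref{pdf24}) does not.

In this Letter we show that there is a counterpart, in which only the real eigenvalues are decimated.
Let $\mathcal E_4$ consist of the eigenvalues in $\mathbb H$ and the even labelled real eigenvalues of a
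real matrix $X$ of size $2N+1$. Let $\mathcal E_2$ be formed in the same way from the superimposed
spectra of two independent real matrices of sizes $N$ and $N+1$, the labels being assigned after
superposition. In both cases $2l+1$ real eigenvalues are accompanied by $N-l$ eigenvalues in
$\mathbb H$, so $\mathcal E_\beta$ always has exactly $N$ points. There are three main results, each
valid for all $N\ge1$ and $0<c\le1$. The first gives the whole law of $\mathcal E_\beta$. In it
$\bar\partial:=\frac12(\partial_x+i\partial_y)$ and $\nabla^2:=\partial_x^2+\partial_y^2$.

\medskip
(A) {\it Let $\beta=2$ or $4$. Let $v$ be of class $C^{\beta/2}$ on the closed upper half plane, with
$v$ and its derivatives up to that order growing at most polynomially. Then
\begin{equation}\label{A}
\Big\langle\prod_{z\in\mathcal E_\beta}v(z)\Big\rangle
=\Big\langle\prod_{j=1}^N(L_\beta v)(z_j)\Big\rangle_\beta,\qquad
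L_2v:=\frac{\bar\partial(vw)}{\bar\partial w},\quad
L_4v:=\frac{\nabla^2(vw)}{\nabla^2w}.
\end{equation}
For $\beta=2$ one sets $v(\bar z)=v(z)$. All derivatives are taken off the real axis.}
\medskip

For example, take $v-1$ smooth with compact support in $\mathbb H$ and integrate by parts. The
correlations between the complex eigenvalues of a real matrix of size $2N+1$ are then seen to be
\begin{equation}\label{Ac}
\rho^{\rm c}_k(z_1,\dots,z_k)=\prod_{j=1}^k\big(w(y_j)\nabla_j^2\big)\,
\frac{\rho_{4,k}(z_1,\dots,z_k)}{w''(y_1)\cdots w''(y_k)} .
\end{equation}
For $N=k=c=1$ this gives $\sqrt{2/\pi}\,y(1+|z|^2)e^{y^2-x^2}{\rm erfc}(\sqrt2y)$, which is Edelman's
density for $3\times3$ matrices \cite{Ed97}. The second result says that the real points of
$\mathcal E_\beta$ are governed by the restriction of the planar correlations to the real axis.

\medskip
(B) {\it The $k$-point correlations of the even labelled real eigenvalues in $\mathcal E_2$ and
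$\mathcal E_4$ are respectively
\begin{equation}\label{B}
\Big(\frac{\sqrt\pi}{\alpha}\Big)^k\rho_{2,k}(x_1,\dots,x_k)
\qquad{\it and}\qquad
\Big(\frac{\sqrt\pi}{4\alpha^3}\Big)^k\lim_{y_1,\dots,y_k\to0^+}
\frac{\rho_{4,k}(z_1,\dots,z_k)}{y_1^2\cdots y_k^2}.
\end{equation}
In particular the real points of $\mathcal E_2$ form a determinantal process. For $c=1$ its kernel is}
\begin{equation}\label{K}
K_N(x,x')=\frac1{\sqrt{2\pi}}\,e^{-(x^2+x'^2)/2}\sum_{j=0}^{N-1}\frac{(xx')^j}{j!}.
\end{equation}

The Hermitian relations (\ref{FR}) are the case $k=N$. Indeed, when all eigenvalues are real,
(\ref{pdf1}) is proportional to the GOE density, while (\ref{B}) reduces to multiples of the GUE and
GSE densities. The third result turns (\ref{A}) into a coupling. For $y\ge0$ define probability
densities on $t>y$ by
\begin{equation}\label{P}
P_2(y,t):=\frac{-w'(t)}{w(y)},\qquad P_4(y,t):=\frac{(t-y)\,w''(t)}{w(y)}.
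\end{equation}
The first is simply a Gaussian conditioned to exceed $y$.

\medskip
(C) {\it Given $\mathcal E_\beta=\{x_j+iy_j\}$, choose heights $t_j$ independently with densities
$P_\beta(y_j,\cdot)$. Then $\{t_1,\dots,t_N\}$ has the law of the absolute imaginary parts of the
eigenvalues in the ensemble $\beta$.

For $\beta=4$ the real parts can be included. Independently for each $j$, start a planar Brownian motion
at $x_j+iy_j$, conditioned to reach the real axis before height $t_j$, and let $s_j$ be the point where
it does so ($s_j=x_j$ if $y_j=0$). Then $\{s_j+it_j\}$ has the law of the quaternion eigenvalues in
$\mathbb H$ after each of them, $x+it$ say, has been shifted horizontally by an independent variable of
density $\frac{\pi}{4t}\,{\rm sech}^2\frac{\pi s}{2t}$.}
\medskip

We turn to the proofs. Two observations lie behind them. One is that $w$, $w'$ and $w''$, multiplied
by $e^{y^2-x^2}$, are up to constants the one-body weights of the real, complex and quaternion
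ensembles. The other is that the odd skew orthogonal polynomials of \cite{FN07}, multiplied by
$e^{-x^2/2}$, are exact derivatives. This property is familiar from evaluations of the skew inner
product (see e.g.~\cite{Fo15}). We use it in every degree, by setting
\begin{equation}\label{fg}
g_j(z):=-z^je^{-z^2/2},\qquad f_0(z):=e^{-z^2/2},\qquad
f_{j+1}(z):=g_j'(z)=(z^{j+1}-jz^{j-1})e^{-z^2/2}.
\end{equation}
Each $f_j$ is a monic polynomial of degree $j$ times $e^{-z^2/2}$.

Determinants will be written as exterior products, as in \cite{Si12}, and a form of top degree will be
identified with its coefficient. With $e_0,\dots,e_{n-1}$ a basis, put
${\bf f}:=\sum_{j=0}^{n-1}f_je_j$ and ${\bf g}:=\sum_{j=0}^{n-2}g_je_{j+1}$, so that
${\bf f}=f_0e_0+{\bf g}'$. The factors of $\Delta$ in (\ref{pdf1}) are positive or occur in conjugate
pairs, except for the $m$ factors $\bar z_j-z_j=-2iy_j$. Hence $|\Delta|=i^m\Delta$, and (\ref{pdf1})
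equals
\begin{equation}\label{wedge}
\frac{C_n}{m!}\bigwedge_{r=1}^k{\bf f}(\lambda_r)\wedge
\bigwedge_{j=1}^m\Big(2i\,w(y_j)\,{\bf f}(z_j)\wedge{\bf f}(\bar z_j)\Big).
\end{equation}
The odd labelled eigenvalues are removed by the classical integration over alternate variables
\cite{Me91}. For any vector valued function ${\bf p}$, possibly with values in a larger space,
integration subject to $\lambda_1<\dots<\lambda_{2l+1}$ gives
\begin{equation}\label{alt}
\int{\bf f}(\lambda_1)\wedge{\bf p}(\lambda_2)\wedge{\bf f}(\lambda_3)\wedge\dots\wedge
{\bf f}(\lambda_{2l+1})\,d\lambda_1d\lambda_3\cdots d\lambda_{2l+1}
=\sqrt{2\pi}\,e_0\wedge\bigwedge_{r=1}^l\big({\bf g}(\lambda_{2r})\wedge{\bf p}(\lambda_{2r})\big).
\end{equation}
To see this, let ${\bf F}(x):=\int_{-\infty}^x{\bf f}$. The integrations produce the factors
${\bf F}(\lambda_2)$, ${\bf F}(\lambda_4)-{\bf F}(\lambda_2),\dots,{\bf F}(\infty)-{\bf F}(\lambda_{2l})$.
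Adding each to the next turns them into ${\bf F}(\lambda_2),{\bf F}(\lambda_4),\dots,{\bf F}(\infty)$.
Since $g_j(\pm\infty)=0$, we have ${\bf F}(\infty)=\sqrt{2\pi}\,e_0$, and ${\bf F}={\bf g}$ modulo $e_0$.
This proves (\ref{alt}). Note that its right hand side is symmetric in the $\lambda_{2r}$, because
2-forms commute.

Our first aim is to show that, for every measurable $v$ of polynomial growth,
\begin{equation}\label{gen}
\Big\langle\prod_{z\in\mathcal E_\beta}v(z)\Big\rangle
=\frac{\Omega_\beta[v]^{\wedge N}}{\Omega_\beta[1]^{\wedge N}},
\end{equation}
where $\Omega_\beta[v]$ is a 2-form in $2N$ dimensions which depends linearly on $v$. Consider
$\beta=4$, so that $n=2N+1$, $k=2l+1$ and $l+m=N$. Apply (\ref{alt}) to (\ref{wedge}) with
${\bf p}={\bf f}$. The factor $e_0$ allows every remaining ${\bf f}$ to be replaced by ${\bf g}'$. Each
real point of $\mathcal E_4$ therefore contributes ${\bf g}(x)\wedge{\bf g}'(x)$, and each complex point
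contributes $2iw\,{\bf g}'(z)\wedge{\bf g}'(\bar z)$. Now
\[
H_4(z):=\tfrac i2\,{\bf g}(z)\wedge{\bf g}(\bar z)\qquad{\rm satisfies}\qquad
H_4\big|_{y=0}=0,\quad \partial_yH_4\big|_{y=0}={\bf g}\wedge{\bf g}',\quad
\nabla^2H_4=2i\,{\bf g}'(z)\wedge{\bf g}'(\bar z).
\]
Removing the ordering of the real points gives a factor $1/l!$. The sum over $l+m=N$, with weights
$1/(l!\,m!)$, is then a binomial expansion. This gives (\ref{gen}), the constant being fixed by $v=1$,
with
\begin{equation}\label{O4}
\Omega_4[v]=\int_{\mathbb R}v\,\partial_yH_4\,dx+\int_{\mathbb H}vw\,\nabla^2H_4\,d^2z .
\end{equation}

For $\beta=2$ we must also sum over the ways of sharing the eigenvalues between the two matrices. Take a
basis $a_0,\dots,a_{N-1},b_0,\dots,b_N$ of a space of dimension $2N+1$. Use
${\bf a}:=\sum_{j=0}^{N-1}f_ja_j$ and ${\bf b}:=\sum_{j=0}^Nf_jb_j$ in (\ref{wedge}) for the smaller and
the larger matrix respectively. We claim that the PDF of the superposition, with real points
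$\lambda_1<\dots<\lambda_{2l+1}$ and $m=N-l$ points in $\mathbb H$, is
\begin{equation}\label{sup}
(-1)^{N(N+1)/2}\,\frac{C_NC_{N+1}}{m!}
\bigwedge_{r=1}^{2l+1}\Big({\bf b}(\lambda_r)+(-1)^r{\bf a}(\lambda_r)\Big)\wedge
\bigwedge_{j=1}^m2i\,w(y_j)\Big({\bf b}(z_j)\wedge{\bf b}(\bar z_j)-{\bf a}(z_j)\wedge{\bf a}(\bar z_j)\Big).
\end{equation}
In the expansion of this product, consider the term which takes ${\bf a}$ from the real factors labelled
by a set $S$ of size $s$, and from $q$ given complex factors. It vanishes unless $s+2q=N$. Moving the
factors ${\bf a}(\lambda_r)$ to the front produces the sign $(-1)^{\sum_{r\in S}r-s(s+1)/2}$. Together
with the explicit signs $(-1)^{\sum_{r\in S}r+q}$ this leaves $(-1)^{s(s+1)/2+q}$, which for $s=N-2q$
equals $(-1)^{N(N+1)/2}$. So every way of sharing occurs once, as the product of the two corresponding
exterior products in (\ref{wedge}). Finally, symmetrizing over the $z_j$ turns the factor
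$1/(q!\,(m-q)!)$ into $1/m!$ times the sum over the choices of $q$ of them. This proves (\ref{sup}).

Now put $e_j:=b_j-a_j$ for $j<N$ and $e_N:=b_N$. Then ${\bf b}-{\bf a}$ is the vector ${\bf f}$ for
$n=N+1$. With ${\bf p}:={\bf b}+{\bf a}={\bf f}+2{\bf a}$, the real factors in (\ref{sup}) are those on
the left of (\ref{alt}), while
\[
{\bf b}(z)\wedge{\bf b}(\bar z)-{\bf a}(z)\wedge{\bf a}(\bar z)
=\tfrac12\big({\bf f}(z)\wedge{\bf p}(\bar z)-{\bf f}(\bar z)\wedge{\bf p}(z)\big).
\]
Every term now contains $l+1+m=N+1$ factors ${\bf f}$. Their product is a multiple of
$e_0\wedge\dots\wedge e_N$, so ${\bf p}$ may be replaced by $2{\bf a}$ throughout. Apply (\ref{alt}), and
again replace the remaining ${\bf f}$ by ${\bf g}'$. Apart from a common factor of 2, each real point of
$\mathcal E_2$ contributes ${\bf g}(x)\wedge{\bf a}(x)$, and each complex point contributes
$iw\,\big({\bf g}'(z)\wedge{\bf a}(\bar z)-{\bf g}'(\bar z)\wedge{\bf a}(z)\big)$. Summing as before gives
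(\ref{gen}) with
\begin{equation}\label{O2}
\Omega_2[v]=\int_{\mathbb R}vH_2\,dx-i\int_{\mathbb C}{\rm sgn}(y)\,vw\,\bar\partial H_2\,d^2z,
\qquad H_2(z):={\bf g}(\bar z)\wedge{\bf a}(z).
\end{equation}

The key point is that in both (\ref{O4}) and (\ref{O2}) the contribution of the decimated real
eigenvalues exactly cancels the boundary term of an integration by parts. Let $v$ be as in (A). All
integrands are bounded by a polynomial times $e^{-x^2-y^2/c}$, so nothing comes from infinity. Since
$w(0)=1$ and $H_4$ vanishes on the real axis, Green's identity reads
\[
\int_{\mathbb H}\big(vw\,\nabla^2H_4-H_4\nabla^2(vw)\big)\,d^2z=-\int_{\mathbb R}v\,\partial_yH_4\,dx .
\]
For $\beta=2$ we use $\int_{\pm y>0}\bar\partial\Phi\,d^2z=\mp\frac i2\int_{\mathbb R}\Phi\,dx$ with
$\Phi=vwH_2$. Each half plane in (\ref{O2}) then yields the boundary term
$-\frac12\int_{\mathbb R}vH_2\,dx$. Consequently, with the integral over $\mathbb C$ for $\beta=2$ and
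over $\mathbb H$ for $\beta=4$,
\begin{equation}\label{parts}
\Omega_\beta[v]=\int(L_\beta v)\,w_\beta H_\beta\,d^2z,\qquad
w_2:=i\,{\rm sgn}(y)\,\bar\partial w=\frac{\alpha}{\sqrt\pi}e^{-\alpha^2y^2},\quad
w_4:=\nabla^2w=\frac{4\alpha^3}{\sqrt\pi}\,y\,e^{-\alpha^2y^2}.
\end{equation}
By the Vandermonde formula,
\[
\bigwedge_{j=1}^NH_2(z_j)=\pm|\Delta(z_1,\dots,z_N)|^2\prod_{j=1}^Ne^{y_j^2-x_j^2},\qquad
\bigwedge_{j=1}^NH_4(z_j)=2^{-N}|\Delta(z_1,\bar z_1,\dots,z_N,\bar z_N)|\prod_{j=1}^Ne^{y_j^2-x_j^2},
\]
the sign depending only on $N$. As $\alpha^2-1=1/c$, it follows that
$\bigwedge_j(w_\beta H_\beta)(z_j)/\Omega_\beta[1]^{\wedge N}$ is the normalized PDF (\ref{pdf24}).
Substituting (\ref{parts}) in (\ref{gen}) proves (A).

The same expression for the PDF shows that
\begin{equation}\label{rho}
\rho_{\beta,k}(z_1,\dots,z_k)=\frac{N!}{(N-k)!}\,
\frac{\bigwedge_{j=1}^k(w_\beta H_\beta)(z_j)\wedge\Omega_\beta[1]^{\wedge(N-k)}}
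{\Omega_\beta[1]^{\wedge N}} .
\end{equation}
In (\ref{gen}), which needs no smoothness, take $v=1+u$ on the real axis and $v=1$ elsewhere, and expand
in powers of $u$ using (\ref{O4}) and (\ref{O2}). The correlations of the real points are given by
(\ref{rho}) with $w_2H_2$ replaced by $H_2|_{y=0}$, or with $w_4H_4$ replaced by $\partial_yH_4|_{y=0}$.
Now $w_2=\alpha/\sqrt\pi$ on the axis, and $w_4H_4/y^2\to(4\alpha^3/\sqrt\pi)\,\partial_yH_4|_{y=0}$ as
$y\to0^+$. This proves (\ref{B}). The complex ensemble is determinantal, with kernel
$\pi^{-1}e^{-(|z|^2+|z'|^2)/2}\sum_{j<N}(z\bar z')^j/j!$ at $c=1$ \cite{Gi65}, and the rest of (B) follows.

To prove (C) we invert $L_\beta$ on exponentials. For $\beta=2$ let $U(t)=e^{i\eta t}$ with $\eta$ real,
and put $v(z):=\int_y^\infty P_2(y,t)U(t)\,dt$. Then $\partial_xv=0$ and $\partial_y(vw)=Uw'$, so that
$L_2v=U(|y|)$.

For $\beta=4$ let $U(s+it)=e^{i\xi s+i\eta t}$ with $\xi,\eta$ real, and let $v(z)$ be the mean of $U$
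after the random move from $z$ described in (C). The function
$e^{i\xi x}\sinh\xi(t-y)/\sinh\xi t$ is bounded and harmonic in the strip $0<y<t$. It equals $e^{i\xi x}$
on the lower edge and vanishes on the upper edge. So it is the mean of $e^{i\xi s}$ restricted to the
Brownian paths which leave through the lower edge, an event of probability $(t-y)/t$. Therefore
\begin{equation}\label{inv}
v(z)w(y)=e^{i\xi x}\int_y^\infty w''(t)\,e^{i\eta t}\,\frac{t\sinh\xi(t-y)}{\sinh\xi t}\,dt,
\qquad{\rm whence}\qquad
L_4v=e^{i\xi x+i\eta y}\,\frac{\xi y}{\sinh\xi y}
\end{equation}
by direct differentiation, the case $\xi=0$ being read as a limit. The last factor is the characteristic
function of the density $\frac{\pi}{4y}{\rm sech}^2\frac{\pi s}{2y}$. Thus $L_4v$ is the mean of $U$
after the horizontal shift.

In both cases $v$ satisfies the conditions of (A). Indeed $vw$ and its derivatives up to order $\beta/2$
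are continuous up to the axis and bounded by a polynomial times $w$, and the same holds for $w'$ and
$w''$. By linearity of $L_\beta$, (\ref{A}) shows that $\prod_jU$ has the same mean over the two $N$-point
configurations being compared, for every finite linear combination $U$ of exponentials. Take
$U=\sum_{r=1}^N\epsilon_rU_r$ and extract the coefficient of $\epsilon_1\cdots\epsilon_N$. The two
configurations, listed in random order, are then seen to have the same characteristic function. This
proves (C), the first assertion for $\beta=4$ being a marginal of the second.

We now give some consequences, beginning with the real eigenvalues at $c=1$. As a check on the
constants, integrating the first formula in (\ref{B}) with $k=N$ over the ordered region gives
$2^{-N^2/2}$ for the probability that both spectra are entirely real. This agrees with the product of
Edelman's values $2^{-n(n-1)/4}$ for $n=N,N+1$ \cite{Ed97}. As $N\to\infty$, the kernel (\ref{K}) tends
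locally uniformly to $(2\pi)^{-1/2}e^{-(x-x')^2/2}$. For the determinantal process with this kernel, the
ratio of variance to mean of the number of points in a long interval tends to $1-1/\sqrt2$. Decimation
halves such a ratio, which accounts for the constant $2-\sqrt2$ found in \cite{FN07}.

The largest real eigenvalue of the superposition has an odd label. So, with $p_n(j;r)$ the probability
that a real Ginibre matrix of size $n$ has exactly $j$ real eigenvalues greater than $r$, (B) gives
\begin{equation}\label{may}
p_N(0;r)p_{N+1}(0;r)+p_N(0;r)p_{N+1}(1;r)+p_N(1;r)p_{N+1}(0;r)=\det(1-K_N)_{L^2(r,\infty)} .
\end{equation}
In May's model $d\vec y/dt=(X-r)\vec y$ \cite{Ma72}, this is the probability that two independent webs
have between them at most one growing non-oscillatory mode. The edge limit of $K_N$ is the scalar kernel
whose Fredholm determinant enters the law of the largest real eigenvalue in \cite{RS14,PTZ17}. By (B),
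that kernel is the correlation kernel of the limiting even labelled eigenvalues.

The imaginary parts are the frequencies of the oscillatory modes. Since $t_j>y_j$, (C) couples the
ensembles so that, for all $k$ simultaneously, the $k$th largest frequency in $\mathcal E_\beta$ lies below
the $k$th largest absolute imaginary part in the ensemble $\beta$. The comparison is accurate even for
very rare events. Let $Q_\beta(h)$ be the probability that all eigenvalues of the ensemble $\beta$ lie in
the strip $|y|\le h$, and let $R_\beta(h)$ be the same probability for $\mathcal E_\beta$. Thus $R_4$ is the
confinement probability for a real matrix of size $2N+1$, and $R_2$ is the product of those for sizes $N$
and $N+1$. For all $h>0$,
\begin{equation}\label{strip}
0\le\log R_\beta(h)-\log Q_\beta(h)\le N\log2+\frac{\beta N(N+1)}{2\alpha^2h^2}.
\end{equation}
For fixed $c$ and $h$ proportional to $\sqrt N$, Wang and Zeng \cite{WZ26} have recently computed these
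logarithms to order $N^2$, and their formulas give $o(N^2)$ for the difference. In that regime
(\ref{strip}) gives $O(N)$, uniformly in $c$.

The lower bound in (\ref{strip}) is immediate from $t_j>y_j$. For the upper bound, put
$\gamma:=\alpha^2(t^2-y^2)$. Under $P_2$ its density is proportional to $e^{-\gamma}/t$, and under $P_4$ to
$\gamma e^{-\gamma}/(t+y)$. Each is $\gamma e^{-\gamma}$ times a decreasing function of $\gamma$, so
${\rm Pr}(\gamma\le2)\ge\int_0^2\gamma e^{-\gamma}d\gamma=1-3e^{-2}>\frac12$. Hence
$Q_\beta(\mu h)\ge2^{-N}R_\beta(h)$, where $\mu^2:=1+2/(\alpha h)^2$. On the other hand, the substitution
$z_j\mapsto\mu z_j$ in (\ref{pdf24}) only decreases the Gaussian factors, so homogeneity of the rest
gives $Q_\beta(\mu h)\le\mu^{\beta N(N+1)/2}Q_\beta(h)$. Since $\log\mu\le1/(\alpha h)^2$, (\ref{strip})
follows.

The inter-relations are not confined to Gaussian matrices. Fix an integer $M\ge2$, and let the real
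matrix of size $n$ be the $n\times n$ corner of a Haar distributed element of $O(n+M)$. Its eigenvalues
lie in the unit disk. Their PDF \cite{KSZ10,FIK20} is (\ref{pdf1}) with $e^{-\lambda^2/2}$ and
$e^{y^2-x^2}$ replaced by $f_0(\lambda)$ and $|f_0(z)|^2$, where now
\begin{equation}\label{tr}
f_0(z)=(1-z^2)^{M/2-1},\qquad
w=\frac{\int_{|\theta|}^{\pi/2}\cos^{M-2}\psi\,d\psi}{\int_0^{\pi/2}\cos^{M-2}\psi\,d\psi},\qquad
\theta:=\arg\frac{1+z}{1-z}.
\end{equation}
{\it With this $w$, and $v$ of class $C^{\beta/2}$ on the closed upper half disk, (\ref{A}) remains true.
For $\beta=2$ the right hand side refers to the $N\times N$ corner of a Haar unitary matrix of size
$N+M-1$, and the real points of $\mathcal E_2$ are again determinantal. For $\beta=4$ we require $M\ge4$
to be even, and the right hand side refers to the $N\times N$ corner of a Haar quaternion unitary matrix of
size $N+M/2-1$.}

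To prove this, take $g_j=-z^j(1-z^2)^{M/2}$. It vanishes at $\pm1$, and $f_{j+1}:=g_j'$ is $f_0$ times a
polynomial of exact degree $j+1$. So (\ref{gen}), (\ref{O4}) and (\ref{O2}) follow as before. The unit
circle gives no boundary term, because $w$ vanishes there, as does $\nabla w$ when $M\ge3$. On arcs of
radius $\varepsilon$ about $\pm1$ the boundary integrands are $O(\varepsilon^{M-1})$. Hence the first
equation of (\ref{parts}) holds, with $w_2=i\,{\rm sgn}(y)\bar\partial w$ and $w_4=\nabla^2w$. The function
$\theta$ is harmonic, with $\bar\partial\theta=i/(1-\bar z^2)$ and
$e^{i\theta}=(1-|z|^2+2iy)/|1-z^2|$. The one-body weights in $\bigwedge_j(w_\beta H_\beta)(z_j)$ are therefore
\[
w_2\,(1-\bar z^2)\,|1-z^2|^{M-2}\propto(1-|z|^2)^{M-2},\qquad
w_4\,|1-z^2|^{M}\propto y\,(1-|z|^2)^{M-3}.
\]
When $d$ rows and columns are removed from a Haar unitary or quaternion unitary matrix, the eigenvalue
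PDF is (\ref{pdf24}) with the Gaussian replaced by $(1-|z|^2)^{d-1}$ \cite{ZS00} or
$(1-|z|^2)^{2d-1}$ \cite{KL21} respectively. This identifies the two ensembles. As below (\ref{rho}), the
real points of $\mathcal E_2$ have correlations $\rho_{2,k}/\prod_jw_2(x_j)$, and these are determinants.

There is also a version for random series. The even labelled real eigenvalues in $\mathcal E_2$ are the
points where the product of the two monic characteristic polynomials passes from positive to negative.
Let $\phi(x)=\sum_{j\ge0}\xi_jx^j$, with the $\xi_j$ independent standard real Gaussians, and let
$\tilde\phi$ be an independent copy. {\it The points of $(-1,1)$ at which $\phi\tilde\phi$ passes from
positive to negative form a determinantal process with kernel $1/(\pi(1-xx'))$.} This is a real
counterpart of the theorem of Peres and Vir\'ag \cite{PV05}, by which the zeros for complex Gaussian
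coefficients are determinantal with kernel $1/(\pi(1-z\bar z')^2)$.

For the proof we use two results of Matsumoto and Shirai (Theorems 2.1 and 2.6 of \cite{MS13}). The real
zeros of $\phi$ have locally bounded correlations. Also, for $t_1<\dots<t_r$ with $r$ even,
\[
\Big\langle\prod_{j=1}^r{\rm sgn}\,\phi(t_j)\Big\rangle={\rm Pf}\,C,\qquad
C:=\big[{\rm sgn}(t_l-t_j)-J(t_j,t_l)\big]_{j,l=1}^r,\qquad
J(s,t):=\frac2\pi\arcsin\frac{t-s}{1-st}.
\]
Thus $\sigma:={\rm sgn}(\phi\tilde\phi)$ satisfies $\langle\prod_j\sigma(t_j)\rangle=\det C$ for every $r$,
both sides vanishing when $r$ is odd. Let $E$ be a diagonal matrix of signs. Expansion in principal minors
shows that the probability that $\sigma(t_j)=E_{jj}$ for all $j$ is
$2^{-r}\det(1+EC)=2^{-r}\det E\,\det(E+C)$.

Take the $2k$ points $x_j,x_j+\delta$ with signs $+,-$, where the $x_j$ are distinct and $\delta$ is
small. In $E+C$, subtract the first row of each pair from the second, and do the same for the columns. The
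$(j,l)$ block becomes
\[
\begin{bmatrix}O(1)&-\delta\,\partial_tJ(x_j,x_l)+O(\delta^2)\\
-2\delta_{jl}+O(\delta)&O(\delta^2)\end{bmatrix},
\qquad{\rm where}\qquad
\partial_tJ(s,t)=\frac2\pi\sqrt{\frac{1-s^2}{1-t^2}}\,\frac1{1-st}.
\]
The probability is therefore $\delta^k\det[\frac12\partial_tJ(x_j,x_l)]+O(\delta^{k+1})$, and the square
roots cancel from this determinant. The indicator of the event equals the product of the numbers of
downward crossings in the $k$ intervals, unless every interval contains a zero and one of them contains at
least two. By the bound on the correlations, this exception changes the mean by $O(\delta^{k+1})$. Dividing
by $\delta^k$ and letting $\delta\to0$ gives the stated correlations almost everywhere.

In conclusion, both relations (\ref{FR}) extend to Ginibre's ensembles, once a complex conjugate pair is
counted as a single point and the complementary error function in the PDF of Lehmann, Sommers and Edelman
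is differentiated once or twice. As in the Hermitian case, the odd labelled real eigenvalues are
integrated out. For $\beta=4$ the identity has been realized by a coupling of both coordinates. For
$\beta=2$ we have coupled only the imaginary parts, and whether the real parts can be included remains open.

\begin{thebibliography}{99}
\bibitem{Dy62c} F.J. Dyson, J. Math. Phys. {\bf 3}, 1199 (1962).
\bibitem{Dy62} F.J. Dyson, J. Math. Phys. {\bf 3}, 166 (1962).
\bibitem{Gu62} J. Gunson, J. Math. Phys. {\bf 3}, 752 (1962).
\bibitem{MD63} M.L. Mehta and F.J. Dyson, J. Math. Phys. {\bf 4}, 713 (1963).
\bibitem{FR01} P.J. Forrester and E.M. Rains, in {\it Random Matrix Models and Their Applications},
MSRI Publ. {\bf 40} (Cambridge University Press, 2001), p.~171.
\bibitem{Gi65} J. Ginibre, J. Math. Phys. {\bf 6}, 440 (1965).
\bibitem{BF25} S.-S. Byun and P.J. Forrester, {\it Progress on the Study of the Ginibre Ensembles}
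(Springer, 2025).
\bibitem{LS91} N. Lehmann and H.-J. Sommers, Phys. Rev. Lett. {\bf 67}, 941 (1991).
\bibitem{Ed97} A. Edelman, J. Multivariate Anal. {\bf 60}, 203 (1997).
\bibitem{FN08} P.J. Forrester and T. Nagao, J. Phys. A {\bf 41}, 375003 (2008).
\bibitem{Si07} C.D. Sinclair, Int. Math. Res. Not. {\bf 2007}, rnm015 (2007).
\bibitem{FN07} P.J. Forrester and T. Nagao, Phys. Rev. Lett. {\bf 99}, 050603 (2007).
\bibitem{So07} H.-J. Sommers, J. Phys. A {\bf 40}, F671 (2007).
\bibitem{BS09} A. Borodin and C.D. Sinclair, Commun. Math. Phys. {\bf 291}, 177 (2009).
\bibitem{BN25} S.-S. Byun and K. Noda, arXiv:2503.14942.
\bibitem{KS09} B.A. Khoruzhenko and H.-J. Sommers, arXiv:0911.5645.
\bibitem{Fo15} P.J. Forrester, J. Phys. A {\bf 48}, 324001 (2015); arXiv:1306.4106.
\bibitem{RS14} B. Rider and C.D. Sinclair, Ann. Appl. Probab. {\bf 24}, 1621 (2014).
\bibitem{PTZ17} M. Poplavskyi, R. Tribe and O. Zaboronski, Ann. Appl. Probab. {\bf 27}, 1395 (2017).
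\bibitem{Si12} C.D. Sinclair, Monatsh. Math. {\bf 166}, 121 (2012).
\bibitem{Me91} M.L. Mehta, {\it Random Matrices}, 2nd ed. (Academic Press, 1991).
\bibitem{Ma72} R.M. May, Nature {\bf 238}, 413 (1972).
\bibitem{WZ26} S. Wang and Q. Zeng, arXiv:2612.49298, Theorem 1.2.
\bibitem{KSZ10} B.A. Khoruzhenko, H.-J. Sommers and K. \.Zyczkowski, Phys. Rev. E {\bf 82}, 040106(R)
(2010).
\bibitem{FIK20} P.J. Forrester, J.R. Ipsen and S. Kumar, Exp. Math. {\bf 29}, 276 (2020).
\bibitem{ZS00} K. \.Zyczkowski and H.-J. Sommers, J. Phys. A {\bf 33}, 2045 (2000).
\bibitem{KL21} B.A. Khoruzhenko and S. Lysychkin, arXiv:2111.02381.
\bibitem{PV05} Y. Peres and B. Vir\'ag, Acta Math. {\bf 194}, 1 (2005).
\bibitem{MS13} S. Matsumoto and T. Shirai, Electron. J. Probab. {\bf 18}, no.~49 (2013); arXiv:1212.6108.
\end{thebibliography}

\end{document}
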